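# Typical Neural Collapse: Batch Normalization Prunes Neurons and Pairs Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

With last-layer batch normalization (BN) and weight decay (WD), every classifier whose loss is close enough to optimal exhibits Neural Collapse (NC). We ask what *most* near-optimal classifiers look like. We draw a classifier uniformly from those within $\epsilon$ of the optimal loss, in the layer-peeled model with $C$ classes, WD parameter $\lambda$, and width at least $C$. For large $C$ there is a sharp transition at $\epsilon_c=2\lambda/\sqrt C$. Below $\epsilon_c$, about $C$ neurons are live and the loss gap is spent on within-class variance. Above $\epsilon_c$, this variance stops growing. The extra loss is spent on switching off neurons, and for each neuron lost, two classes become antipodal. We determine the number of these pairs. At $\epsilon\approx\frac12\epsilon_c\log C$, the simplex has become a cross-polytope. A model without variance normalization has the same losses and minimizers, but no such transition.

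## 1 Introduction

Papyan, Han and Donoho (2020) observed that, late in training, the last-layer features of each class shrink to a point (**NC1**), these points form a regular simplex (**NC2**), and the classifier aligns with them (**NC3**). Pan and Cao (2023) proved that last-layer BN and WD force approximate NC at near-optimal cross-entropy (CE) loss, with proximity measured by intra-class and inter-class cosine similarity.

Their guarantee covers the worst point of the near-optimal set. Its proof uses two properties of BN: the features are centered, and their mean squared norm equals the squared norm of the BN gains. Centered features with a direct norm penalty give exactly the same near-optimal feature–weight pairs. No worst-case theorem can therefore distinguish the two models, although they distribute parameter volume over these pairs very differently.

This suggests two questions:

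1. What does a typical near-optimal batch-normalized classifier look like?
2. Does BN shape that classifier in a way that a feature norm penalty does not?

### 1.1 Main Results

Call a neuron *live* if its BN gain is not negligible. Call two classes *antipodal* if their inter-class cosine similarity is $-1+o(1)$. A simplex with many vertices has no antipodal pairs. In a cross-polytope, every class belongs to one.

**Theorem 1.1 (Informal version of Theorem 2.2).** *Let $C\to\infty$ with $\lambda\sqrt C\in(0,1)$ fixed, width at least $C$, and enough samples per class. Let $\epsilon/\epsilon_c$ range from a small constant to a constant multiple of $\log C$. A uniformly random classifier within $\epsilon$ of the optimal loss has approximately*
$$J=C\cdot\min\left\{\frac{(\epsilon/\epsilon_c-1)_+}{\log C},\ \frac12\right\}$$
*antipodal pairs and $C-J$ live neurons. Outside a negligible set of classes, all other inter-class cosines are $o(1)$.*

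Our contributions are as follows.

- **A phase diagram of the near-optimal set.** We find the threshold, including its constant, and give matching upper and lower bounds on the numbers of live neurons and antipodal pairs. The loss gaps involved are of order $1/C$ and larger. The bounds of Pan and Cao are informative only for gaps exponentially small in $C$.
- **A role for BN beyond norm control.** BN makes typical classifiers narrow, even though the objective has no preference for few neurons among its minimizers. As $\epsilon\to0$, exactly $C-1$ neurons survive, with equal gains and uncorrelated outputs. At a constant gap, only polylogarithmically many are needed to carry almost all of the gain. Without variance normalization, the pairing disappears.

### 1.2 Related Work

**Neural Collapse.** In the unconstrained features model (Mixon et al., 2022; Fang et al., 2021), the CE minimizers are simplices when the width allows it (Lu and Steinerberger, 2022; Zhu et al., 2021). Jiang et al. (2024) study smaller widths. For unit vectors and widths between $C/2$ and $C-2$, Alcala et al. (2026) characterize the maximum-margin codes. They show that the best of these at low softmax temperature is the orthogonal sum of a simplex and a cross-polytope. We use that configuration for comparison. In those works the small width is imposed. Here the simplex fits and is the only optimal geometry, and volume selects the smaller width.

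**Typical Solutions.** Chiang et al. (2023) study randomly sampled low-loss networks empirically. Buzaglo et al. (2024) prove that random interpolators generalize when a narrow teacher exists. They observe that per-neuron scales, as in BN, make it cheap to switch neurons off. Our volume lower bound uses their idea of embedding a narrow network. We pair it with a converse that identifies what is actually sampled. That singular parameters can dominate low-loss volume is a principle of singular learning theory (Watanabe, 2009). Van Meegen and Sompolinsky (2024) use mean-field theory to find sparse codes in Bayesian ReLU networks with a fixed number of outputs.

**Normalization and Sparsity.** Mehta et al. (2019) observed filter-level sparsity in networks trained with BN and WD. Chun (2026) studies how normalization changes local learning coefficients. Antipodal pairs also occur in narrow autoencoders (Elhage et al., 2022). We know of no earlier determination of the typical near-optimal geometry under BN.

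## 2 Theoretical Results

### 2.1 Problem Setup and Notations

**Model.** There are $C\ge3$ classes with $N\ge2$ samples each. Put $n=CN$, and let the width be $d\ge C$. Neuron $k$ has a free vector $x_k\in\mathbb R^n$ of pre-BN values. Full-batch BN standardizes it to $z_k$, with mean zero and $\|z_k\|^2=n$. The feature $h_{c,i}\in\mathbb R^d$ has coordinates $\gamma_kz_k(c,i)$. As in Pan and Cao (2023), there are no biases, and
$$\mathcal L=\frac1n\sum_{c,i}\mathcal L_{\rm CE}(Wh_{c,i},c)+\frac\lambda2\left(\|\gamma\|^2+\|W\|_F^2\right).$$
Let $m=\min\mathcal L$, and put
$$\tau=\lambda\sqrt C\in(0,1),\qquad t=\log(C/\tau-C+1).$$
We keep $\tau$ fixed, so $t=\log C+O(1)$. Implicit constants may depend on $\tau$.

**Typical classifiers.** Let $\mathrm{Vol}$ be the product of Lebesgue measure on $(\gamma,W)$ and standard Gaussian measure on the $x_k$. Equivalently, each $z_k$ is uniform on its sphere. Let $\mathbb P_\epsilon$ be $\mathrm{Vol}$ restricted to $\{\mathcal L\le m+\epsilon\}$ and normalized.

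**Rescaling.** Let $w_c$ be row $c$ of $W$, and let $\tilde h_c$ be the mean feature of class $c$. Define
$$a_c=C^{1/4}w_c,\qquad b_c=C^{-1/4}\tilde h_c,\qquad \xi_{c,i}=C^{-1/4}(h_{c,i}-\tilde h_c).$$
The matrices $A,B\in\mathbb R^{d\times C}$ have columns $a_c,b_c$. Centering gives $B\mathbf 1=0$.

### 2.2 Measures of Collapse and of Width

We use the cosine measures of Pan and Cao:
$$\mathit{inter}_{c,c'}=\frac1{N^2}\sum_{i,j}\cos_\angle(h_{c,i},h_{c',j}),\qquad \mathit{intra}_c=\mathit{inter}_{c,c}.$$
The within-class variance is $\Omega=\frac1n\sum_{c,i}\|h_{c,i}-\tilde h_c\|^2$. It contributes $\frac\lambda2\Omega$ to the WD term.

Neuron $k$ is **live** if $g_k:=\sqrt C\gamma_k^2\ge1$. For scale, $\sum_kg_k=t(C-1)$ at a minimizer. Let $\omega_k\in[0,1]$ be the fraction of the variance of $z_k$ that lies within classes. The **total selectivity** is
$$I=\sum_{k=1}^d\log(1/\omega_k).$$

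### 2.3 Main Results

A *code of width $r\le C$* is a matrix $B_0\in\mathbb R^{r\times C}$ whose columns sum to zero and have squared norm at most $t$. Its *gap* is the value of $\mathcal L-m$ when $\xi=0$ and $A=B=B_0$, padded with zero rows. Our first theorem compares a typical classifier with any code that fits the loss budget.

**Theorem 2.1 (Selectivity bound).** *Suppose that a code of width $r$ has gap $\epsilon_0<\epsilon\le1$, and put $\Delta=\epsilon-\epsilon_0$. With $\mathbb P_\epsilon$-probability at least $1-(\Delta/n)^{dC}$,*
$$I\le r\log\left(1+\frac{\tau t}{2\Delta}\right)+\frac{2t}\tau+2+O\left(\frac dN\log\frac n\Delta\right).$$

This already gives pruning at very small and at large gaps.

**Corollary 2.1.**

*(a) Fix $C$, $d$ and $N\ge N_0(\tau)d$, and let $\epsilon\to0$. In probability, the $C-1$ largest $g_k$ tend to $t$ and all others tend to $0$. The correlations between distinct surviving neurons tend to $0$.*

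*(b) Let $C\to\infty$, with $N\ge d\log n$ and $4\tau t/C\le\epsilon\le\tau$. With probability tending to one, there is a set of $O(\epsilon^{-1}t^2\log(t/\epsilon))$ neurons outside which $\sum\gamma_k^2\le4\epsilon/\lambda$. This remainder is an $O(\epsilon/t)$ fraction of $\|\gamma\|^2$ at a minimizer.*

Our main theorem determines the geometry in the window where the simplex breaks up.

**Theorem 2.2 (Formal version of Theorem 1.1).** *Fix $c_0,c_1>0$. Let $C\to\infty$ with $d\ge C$ and $d\log n=o(n)$. Let $\epsilon=G\tau/C$ with $c_0\le G\le c_1t$, so that $\epsilon_c=2\lambda/\sqrt C$ corresponds to $G=2$. Put*
$$J=\min\left\{\frac{(G-2)_+\,C}{2t},\ \frac C2\right\},\qquad \Lambda=\frac{GC}t.$$
*With $\mathbb P_\epsilon$-probability tending to one, the following hold.*

1. *(Pruning) There are $C-J+o(\Lambda)$ live neurons. The other neurons have $\sum g_k=o(\Lambda)$.*
2. *(Pairing) After $o(\Lambda)$ classes are discarded, there are $J+o(\Lambda)$ disjoint pairs with $\mathit{inter}_{c,c'}=-1+o(1)$. All other pairs of remaining classes have $\mathit{inter}_{c,c'}=o(1)$, and all remaining classes have $\mathit{intra}_c=1-o(1)$. These estimates are uniform.*
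3. *(Saturation) If $G$ is bounded, then $\frac\lambda2\Omega=(1+o(1))\min\{\epsilon,\epsilon_c\}$.*

Whenever $G-2$ is bounded below by a positive constant, $J$ has the same order as $\Lambda$, so the number of pairs is $(1+o(1))J$. For $d=O(C)$, the sample condition is just $N/\log C\to\infty$.

The threshold has a simple interpretation. A live neuron costs about $\frac n2\log C$ in log-volume. An antipodal pair saves one neuron and costs about $2\tau t/C^2$ in loss. Leaving loss $y$ for within-class noise earns about $\frac{nC}2\log y$ in log-volume. The marginal rates agree at $y=2\tau/C$.

Finally, consider the *centered model*. Its features range over all arrays with $\sum h_{c,i}=0$, and $\frac1n\sum\|h_{c,i}\|^2$ replaces $\|\gamma\|^2$ in the loss. Features and weights both carry Lebesgue measure. This model has the same feature–weight pairs and loss values as the BN model.

**Proposition 2.1 (No transition without variance normalization).** *Under the assumptions of Theorem 2.2, a uniformly random near-optimal point of the centered model satisfies, with probability tending to one, $\frac\lambda2\Omega=(1-o(1))\epsilon$ and item 2 with $J=0$.*

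### 2.4 Conclusion

BN and a feature norm penalty agree on which classifiers are near-optimal, but disagree on which are typical. Under BN, loss in excess of $\epsilon_c$ is spent on removing neurons. This change is invisible to the maximum inter-class cosine at leading order, and to any statement about most pairs of classes. The *minimum* inter-class cosine detects it.

## 3 Limitations and Future Work

- Our results concern volume. We do not show that an optimizer samples from $\mathbb P_\epsilon$, and we report no experiments. Convergence in Theorem 2.2 may be slow, since the proof treats $\log C$ as large.
- We use full-batch statistics and rotation-invariant pre-BN values. A ReLU immediately before BN induces a different measure and may select a different geometry.
- Below $\epsilon_c$, we do not exclude $o(C/\log C)$ exceptional classes. For $G\gg\log C$, we prove pruning but do not identify the geometry.

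## References

- Alcala, Andreeva, Kobzar, Mixon, Na, Sule, Xie (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.
- Buzaglo, Harel, Nacson, Brutzkus, Srebro, Soudry (2024). How uniform random weights induce non-uniform bias. ICML.
- Chiang et al. (2023). Loss landscapes are all you need. ICLR.
- Chun (2026). The geometric cost of normalization. arXiv:2603.27432.
- Elhage et al. (2022). Toy models of superposition. Transformer Circuits Thread.
- Fang, He, Long, Su (2021). Exploring deep neural networks via layer-peeled model. PNAS.
- Jiang et al. (2024). Generalized neural collapse for a large number of classes. ICML.
- Lu, Steinerberger (2022). Neural collapse under cross-entropy loss. Appl. Comput. Harmon. Anal.
- Mehta, Kim, Theobalt (2019). On implicit filter level sparsity in convolutional neural networks. CVPR.
- Mixon, Parshall, Pi (2022). Neural collapse with unconstrained features. Sampl. Theory Signal Process. Data Anal.
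- Pan, Cao (2023). Towards understanding neural collapse: the effects of batch normalization and weight decay. arXiv:2309.04644.
- Papyan, Han, Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. PNAS.
- Rankin (1955). The closest packing of spherical caps in $n$ dimensions. Proc. Glasgow Math. Assoc.
- van Meegen, Sompolinsky (2024). Coding schemes in neural networks learning classification tasks. arXiv:2406.16689.
- Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge.
- Zhu et al. (2021). A geometric analysis of neural collapse with unconstrained features. NeurIPS.

## A Comparison with Other Theoretical Works

| Work | Classifiers described | Width | Geometry |
|---|---|---|---|
| Zhu et al.; Lu and Steinerberger | Minimizers | Simplex fits | Simplex |
| Pan and Cao | All near-optimal points | $d\ge C$ | Near-simplex at exponentially small gap |
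| Alcala et al. | Best maximum-margin codes | $C/2\le d\le C-2$ | Simplex plus cross-polytope at low temperature |
| This work | Most near-optimal points | $d\ge C$ | Simplex to cross-polytope as $\epsilon$ grows |

## B Proofs

### B.1 A Loss Identity

Let $\phi(x)=e^x-1-x$. We use the elementary bounds
$$\phi(x)\ge-\alpha x-\alpha^2\quad(\alpha\le1),\qquad x^2\le\big(2+(-x)_+\big)\phi(x).\tag{1}$$
The first follows by minimizing over $x$. The second uses $e^{-y}\ge(2-y)/(2+y)$ for $y\ge0$, and implies $|x|\le\phi(x)+\sqrt{2\phi(x)}$. Also, $\phi(-y)\le\min\{y,y^2/2\}$ for $y\ge0$. If $U$ is uniform on the unit sphere of $\mathbb R^p$, comparison of even moments gives
$$\mathbb Ee^{\langle v,U\rangle}\le e^{\|v\|^2/(2p)}.\tag{2}$$

Let $\beta_k$ be the squared norm of row $k$ of $B$. Put $\Xi_k=\frac1N\sum_{c,i}\xi_{c,i}(k)^2$ and $\Xi=\sum_k\Xi_k$. Then
$$g_k=\beta_k+\Xi_k,\qquad \omega_kg_k=\Xi_k,\qquad \tfrac\lambda2\Omega=\tfrac\tau{2C}\Xi.$$
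Let $M=A^\top B$, $q_c=\mathrm{softmax}(Me_c)$ and $p_c=\mathrm{softmax}(te_c)=(1-\tau)e_c+\frac\tau C\mathbf 1$. Write $\mathrm{lse}$ for log-sum-exp. The next lemma is the usual duality proof of NC with its remainders retained.

**Lemma B.1.** *We have $\frac C\tau(\mathcal L-m)=K+\frac12\Xi+V$, where*
$$K=\tfrac12\|A-B\|_F^2+\frac1\tau\sum_c\mathrm{KL}(p_c\|q_c),\qquad V=\frac1{\tau N}\sum_{c,i}\left[\mathrm{lse}(Me_c+A^\top\xi_{c,i})-\mathrm{lse}(Me_c)\right]\ge0.$$

*Proof.* Since $\sum_i\xi_{c,i}=0$, Jensen's inequality gives $V\ge0$, and the average CE equals the average CE of the class means plus $\tau V/C$. Let $H$ be the entropy of $p_c$. For any logit vector $u$,
$$\mathcal L_{\rm CE}(u,c)=H+\mathrm{KL}(p_c\|\mathrm{softmax}\,u)-\tau(u_c-\mathbf 1^\top u/C).$$
Because $M\mathbf 1=0$, the last term averages to $-\frac\tau C\langle A,B\rangle$ over the class means. The penalty is $\frac\tau{2C}(\|A\|_F^2+\|B\|_F^2+\Xi)$. This proves the identity with $H$ in place of $m$.

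Let $P=\mathrm{Id}-\mathbf 1\mathbf 1^\top/C$. The *simplex code*, of width $C-1$ with $B_0^\top B_0=tP$, makes every remainder vanish. Hence $m=H\le\log C$. ∎

Define $X_{c'c}=\log(q_c(c')/p_c(c'))$. Then $X=M-t\,\mathrm{Id}-\mathbf 1s^\top$ for some $s\in\mathbb R^C$. Put $\nu_{cc}=e^t$, and $\nu_{c'c}=1$ for $c'\ne c$. Whenever $q\propto pe^Y$, we have $\mathrm{KL}(p\|q)=\log\sum pe^Y-\sum pY\le\sum p\,\phi(Y)$, with equality if $q=pe^Y$. Therefore
$$\kappa_c:=\frac C\tau\mathrm{KL}(p_c\|q_c)=\sum_{c'}\nu_{c'c}\,\phi(X_{c'c})\le\sum_{c'}\nu_{c'c}\,\phi\big((M-t\,\mathrm{Id})_{c'c}\big).\tag{3}$$

### B.2 Proof of Theorem 2.1

Write $z_k=\sqrt{1-\omega_k}\,f_k+\sqrt{\omega_k}\,\zeta_k$. Here $f_k$ is centered and constant on classes, $\zeta_k$ has zero mean on each class, and both have norm $\sqrt n$. Under $\mathrm{Vol}$, the variables $f_k,\zeta_k,\omega_k$ are independent. The first two are uniform on spheres in spaces of dimensions $C-1$ and $n-C$. The third has the Beta density
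$$Z^{-1}b_*\,\omega^{a_*}(1-\omega)^{b_*-1},\qquad a_*=\tfrac{n-C}2-1\ge\tfrac n{12},\qquad b_*=\tfrac{C-1}2\ge1,$$
where $Z\le1$. For $0<y\le1/N$,
$$\int_{1-y}^1b_*u^{a_*}(1-u)^{b_*-1}\,du\ge e^{-C/2}y^{b_*}.\tag{4}$$
Normalize Lebesgue measure on $(\gamma,W)$ so that the unit ball has volume one.

**Upper bound.** By (4), $\mathbb E\,\omega_k^{-a_*}=1/Z\le(eN)^{C/2}$. On the near-optimal set, $\|(\gamma,W)\|\le R:=\sqrt{2(\log C+1)/\lambda}$. Markov's inequality gives
$$\mathrm{Vol}\{\mathcal L\le m+\epsilon,\ I\ge u\}\le R^{d(C+1)}(eN)^{dC/2}e^{-a_*u}.\tag{5}$$

**Lower bound.** Let $\beta_k^\circ$ be the squared row norms of the code, and put
$$v=\frac{2C\Delta/\tau}{r+2t/\tau+2},\qquad \omega_k^\circ=\frac v{\beta_k^\circ+v},\qquad I^\circ=\sum_{k\le r}\log\frac1{\omega_k^\circ}.$$
Since $\sum\beta_k^\circ\le tC$, concavity gives
$$I^\circ\le r\log\left(1+\frac{tC}{rv}\right)\le r\log\left(1+\frac{\tau t}{2\Delta}\right)+\frac{2t}\tau+2.\tag{6}$$

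Given $\zeta_1,\dots,\zeta_r$, form a reference classifier with $A=B=B_0$. For $k\le r$, take $g_k=\beta_k^\circ+v$ and $\omega_k=\omega_k^\circ$, with $f_k=f_k^\circ$ along row $k$ of $B_0$ (arbitrary if that row is zero). All other gains are zero.

Then $\Xi=rv$ and $\xi_{c,i}(k)=\sqrt{v/C}\,\zeta_k(c,i)$. By (2), $\mathbb Ee^{u\zeta_k(c,i)}\le e^{u^2/2}$, so $\mathbb Ee^{\langle a_{c'},\xi_{c,i}\rangle}\le e^{vt/(2C)}$. Each bracket in $V$ equals $\log\sum_{c'}q_c(c')e^{\langle a_{c'},\xi_{c,i}\rangle}$. Jensen's inequality therefore gives $\mathbb EV\le vt/(2\tau)$. With probability at least $1/2$ we have $V\le vt/\tau$, and then Lemma B.1 gives $\mathcal L\le m+\epsilon-\tau v/C$.

Now perturb this classifier as follows:

- move $(\gamma,W)$ by at most $\delta$;
- for $k\le r$, allow $\|f_k-f_k^\circ\|\le\delta\sqrt n$ and $\omega_k\in[(1-\delta^2)\omega_k^\circ,\omega_k^\circ]$;
- for $k>r$, allow any $z_k$.

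The root mean square change of the features is at most $(1+3R)\delta$. CE is $\sqrt2$-Lipschitz in the logits, so the loss changes by $O(R^2\delta)$. We may thus choose $\delta\le N^{-1/2}$, with $\log(R/\delta)=O(\log(n/\Delta))$, so that all these classifiers are near-optimal.

The constraint on $f_k$ has probability at least $(\delta/3)^{C-1}$, by the standard covering bound for a sphere. Substituting $\omega=\omega_k^\circ u$ and using (4), the constraint on $\omega_k$ has probability at least $(\omega_k^\circ)^{a_*+1}e^{-C/2}\delta^{C-1}$. Hence
$$\mathrm{Vol}\{\mathcal L\le m+\epsilon\}\ge\tfrac12\,\delta^{d(C+1)}(\delta^2/5)^{Cr}e^{-(a_*+1)I^\circ}.$$
Divide (5) by this bound. Since $I^\circ=O(C\log(n/\Delta))$,
$$\mathbb P_\epsilon(I\ge u)\le\exp\big(-a_*(u-I^\circ)+O(dC\log(n/\Delta))\big).$$
The theorem follows from (6) and $a_*\ge n/12$. ∎

### B.3 Proof of Corollary 2.1

**(a)** Use the simplex code. If $N_0$ is large, Theorem 2.1 gives $I\le(C-\frac12)\log(1/\epsilon)+O(1)$ with probability tending to one. Each $\Xi_k$ is $O(\epsilon)$. The $C$-th largest $g_k$, say $g$, therefore satisfies $C\log(g/\epsilon)\le I+O(1)$. Thus $g=O(\epsilon^{1/(2C)})$.

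Any limit point $(A,B)$ of such classifiers has $K=0$, and $B$ has at most $C-1$ nonzero rows. From $K=0$ we get $A=B$ and $X=0$, so $B^\top B=tP$. Hence $B$ has exactly $C-1$ nonzero rows, which are orthogonal with squared norm $t$. Since $\Xi\to0$, the claims follow.

**(b)** Put $r=\lceil4\tau t^2/\epsilon\rceil\ge t^2$. If $r>C$, use the simplex code. Otherwise split the classes into pairs, with one triple if $C$ is odd. Place each group at an independently and uniformly rotated centered regular simplex of squared radius $t$ in $\mathbb R^r$.

Entries within a group contribute at most $t$ per column to (3). By (2), each entry between groups contributes at most $e^{t^2/(2r)}-1\le t^2/r$ in expectation. Some such code thus has $K\le t+Ct^2/r\le C\epsilon/(2\tau)$, so its gap is at most $\epsilon/2$.

Theorem 2.1 gives $I=O(r\log(t/\epsilon))$. At most $I/\log2$ neurons have $\omega_k\le\frac12$. The others satisfy $\sum g_k\le2\Xi\le4C\epsilon/\tau$. ∎

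### B.4 Deterministic Lemmas

In this subsection, consider any sequence of classifiers with $C\to\infty$, $K+\Xi/2\le G$ and $c_0\le G\le c_1t$. Note that $c_0C/t\le\Lambda\le c_1C$.

Let $\Gamma=B^\top B$, with eigenvalues $\mu_1,\dots,\mu_{C-1}$ on $\mathbf 1^\perp$. Define
$$t'=\frac{t-2}{1+1/C},\qquad D=\sum_i(1-\mu_i/t')_+,\qquad \rho=C-1-D.$$
Thus $D$ is a soft count of the dimensions missing from the simplex. For every orthogonal projector $\Pi$,
$$\sum_{c'\ne c}\Pi_{c'c}^2=\Pi_{cc}-\Pi_{cc}^2\le\tfrac14.\tag{7}$$

Our first lemma gives the price in loss of a missing dimension.

**Lemma B.2.** $CK\ge2(t-2)D$.

*Proof.* Let $\Pi$, of rank $j$, project onto the eigenvectors in $\mathbf 1^\perp$ with $\mu_i<t'$. Apply (1) to each term of (3) with $\alpha=2\Pi_{c'c}/\nu_{c'c}$. We have $\alpha\le1$ by (7) and $e^t\ge2$. Since $\Pi\mathbf 1=0$,
$$\sum_c\kappa_c\ge-2\langle\Pi,X\rangle-4j=2(t-2)j-2\langle\Pi,M\rangle.$$
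Moreover,
$$\langle\Pi,M\rangle=\operatorname{tr}\Pi\Gamma+\langle(A-B)\Pi,B\Pi\rangle\le(1+\tfrac1C)\operatorname{tr}\Pi\Gamma+\tfrac C4\|A-B\|_F^2.$$
Combine these with $CK=\frac C2\|A-B\|_F^2+\sum\kappa_c$. ∎

The next lemma gives the price in selectivity of the remaining dimensions, together with a stability statement.

**Lemma B.3.** *Suppose that every $\Xi_k>0$, as holds almost surely. Put $\Phi=\log(1+et'C/\Xi)$ and $\mathcal E=I+C-\Phi\rho$. Then $\mathcal E\ge0$. If $\mathcal E=o(t\Lambda)$, then*
$$\#\{i:\mu_i<1\}=D+o(\Lambda),\qquad \#\{k:\beta_k\ge1\}=\rho+o(\Lambda),\qquad \sum_{\beta_k<1}\beta_k=o(\Lambda).$$

*Proof.* Let $F(x)=\log(1+eCx/\Xi)$ and $\psi(x)=\min\{x/t',1\}$. For $u\ge0$ and $y>0$, we have $(1+u/y)e^y\ge1+eu$. Take $u=C\beta_k/\Xi$ and $y=C\Xi_k/\Xi$, and sum the logarithms over $k$. This gives $I+C\ge\sum_kF(\beta_k)$.

The $\beta_k$ are the diagonal entries of $BB^\top$, whose nonzero eigenvalues are the nonzero $\mu_i$. Both $F$ and $\psi$ are concave and vanish at zero. Hence
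$$\sum F(\beta_k)\ge\sum F(\mu_i),\qquad \sum\psi(\beta_k)\ge\sum\psi(\mu_i)=\rho.$$

Put $\chi(x)=x$ for $x<1$, and $\chi(x)=(1-x/t')_+$ for $x\ge1$. Since $\Xi=O(t)$, we have $\Phi\ge t/2$ and $F(1)\ge\Phi-\log t'\ge\Phi/2$. On $[0,t']$, the function $F-\Phi\psi$ is concave, vanishes at both ends, and is at least $\Phi/4$ at $1$. It is nonnegative beyond $t'$. Therefore $F\ge\Phi\psi+\Phi\chi/4$ everywhere, and
$$\tfrac14\sum\chi(\mu_i)\le\mathcal E/\Phi,\qquad \Big(\sum\psi(\beta_k)-\rho\Big)+\tfrac14\sum\chi(\beta_k)\le\mathcal E/\Phi.$$
All claims follow because $|\mathbb 1_{x\ge1}-\psi(x)|\le\chi(x)$. ∎

We next reduce the class geometry to a sparse weighted graph. Put $\eta=t^{-1/10}$. Call a class $c$ *good* if
$$\kappa_c\le t/\eta,\qquad \|a_c-b_c\|^2\le C^{-1/2},\qquad \tfrac1N\textstyle\sum_i\|\xi_{c,i}\|^2\le C^{-1/2}.$$
At most $\eta\Lambda+O(t\sqrt C)=o(\Lambda)$ classes are not good. For distinct good classes with $\Gamma_{cc'}\le-\eta t$, put $Q_{cc'}=-\Gamma_{cc'}/t$ and call $cc'$ an *edge*. All other entries of $Q$ are zero.

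**Lemma B.4.**

*(a) Uniformly over distinct good classes, $\mathit{intra}_c=1-o(1)$ and $\mathit{inter}_{c,c'}=-Q_{cc'}+o(1)$.*

*(b) We have $\sum_{c,c'}Q_{cc'}\le(1+o(1))CK/t$, and each class has at most $2/\eta^2$ neighbors.*

*(c) Every principal submatrix of $Q$ of size at most $4/\eta^2$ has operator norm at most $1+o(1)$.*

*(d) Let $\Pi$ project onto $j=O(\Lambda)$ eigenvectors of $\Gamma$ in $\mathbf 1^\perp$, with eigenvalues below $t$. Then some orthogonal projector $\Pi'$ of rank at most $j$ satisfies*
$$\langle\Pi',Q\rangle\ge j-\operatorname{tr}(\Pi\Gamma)/t-o(\Lambda).$$

*Proof.* Let $c$ be good. By (1) and (3), $|X_{cc}|\le C^{-1/3}$ and $\sum_{c'}|X_{c'c}|\le\kappa_c+\sqrt{2C\kappa_c}$. Summing column $c$ of $X$ gives
$$Cs_c=\langle(A-B)\mathbf 1,b_c\rangle-t-\sum_{c'}X_{c'c}.$$
Since $\|(A-B)\mathbf 1\|\le\sqrt{2GC}$, we get $|s_c|\le C^{-1/3}(1+\|b_c\|)$. It follows that
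$$\|b_c\|^2=M_{cc}-\langle a_c-b_c,b_c\rangle=t+O\big(C^{-1/4}(1+\|b_c\|)\big).$$
Thus, for distinct good classes,
$$\Gamma_{cc}=t+O(C^{-1/5}),\qquad \Gamma_{c'c}=X_{c'c}+O(C^{-1/5}),\qquad \Gamma_{c'c}/t\le2t^{-9/20}.\tag{8}$$
The last bound uses $X_{c'c}\le\sqrt{2\kappa_c}$.

(a) The mean normalized feature of a good class is within $O(C^{-1/4})$ of $b_c/\|b_c\|$. The cosine measures are inner products of these means. Now apply (8).

(b) On an edge, $\phi(X_{c'c})\ge tQ_{c'c}-2\ge(1-\frac2{\eta t})\,tQ_{c'c}$. Sum over all edges for the first claim, and over one column for the second.

(c) Let $T$ be the index set, which we may assume consists of good classes. Let $v\ge0$ be a unit Perron vector of $Q_T$. By (8),
$$0\le v^\top\Gamma v/t\le1+o(1)-\|Q_T\|+2t^{-9/20}|T|.$$
The last term is $O(t^{-1/4})$.

(d) Let $E$ be the restriction of $X+tQ$ to good rows and columns. On edges its entries are $O(C^{-1/5})$. Elsewhere $X_{c'c}\ge-\eta t-1$, so (1) gives
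$$\|E\|_F^2\le(3+\eta t)CG+O(C^{3/5}/\eta^2)=o(t^2\Lambda).$$
Let $\Pi'$ project onto the vectors in the range of $\Pi$ that are supported on good classes. Its rank is $j'=j-o(\Lambda)$, and $\Pi'\mathbf 1=0$. Hence
$$t\langle\Pi',Q\rangle=tj'-\langle\Pi',M\rangle+\langle\Pi',E\rangle.$$
Here $|\langle\Pi',E\rangle|\le\sqrt j\,\|E\|_F=o(t\Lambda)$. Since $\Pi'\preceq\Pi$, Cauchy–Schwarz also gives
$$\langle\Pi',M\rangle\le\operatorname{tr}\Pi\Gamma+\sqrt{2Gtj}=\operatorname{tr}\Pi\Gamma+o(t\Lambda).\qquad∎$$

The last lemma shows that the missing dimensions come from antipodal pairs. Part (b) is an approximate form of Rankin's (1955) bound for vectors with nonpositive inner products.

**Lemma B.5.**

*(a) Let $0\le J=O(\Lambda)$. If $K\le2tJ/C+o(G)$ and $\#\{i:\mu_i<1\}=J+o(\Lambda)$, then item 2 of Theorem 2.2 holds.*

*(b) If $G\ge t$, then $D\le C/2+o(C)$. If also $D\ge C/2-o(C)$, then item 2 holds with $J=C/2$.*

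*Proof.* (a) Apply Lemma B.4(d) to the eigenvalues below $1$. Together with Lemma B.4(b) and (7), this gives
$$J-o(\Lambda)\le\langle\Pi',Q\rangle\le\tfrac12\sum Q_{cc'}\le J+o(\Lambda).$$
The nonnegative terms $Q_{cc'}(\frac12-\Pi'_{cc'})$ therefore sum to $o(\Lambda)$. Let $\mathcal M$ be the set of unordered pairs of distinct classes with $\Pi'_{cc'}\ge\frac12-\vartheta$. If $\vartheta\to0$ slowly enough, the entries of $Q$ outside $\mathcal M$ sum to $o(\Lambda)$.

By (7), the pairs in $\mathcal M$ are disjoint. Each satisfies $\Pi'_{cc}+\Pi'_{c'c'}\ge1-2\vartheta$, so $|\mathcal M|\le\operatorname{tr}\Pi'/(1-2\vartheta)\le J+o(\Lambda)$. Their weights sum to $J+o(\Lambda)$, and each weight is at most $1+o(1)$. Hence $J+o(\Lambda)$ of these pairs have weight $1-o(1)$, and all other entries of $Q$ sum to $o(\Lambda)$.

By Markov's inequality, those other entries have row sums $o(1)$ outside $o(\Lambda)$ classes. Discard these classes, their partners, and the classes that are not good. Lemma B.4(a) completes the proof.

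(b) Here $\Lambda$ has order $C$. Put $S_c=\sum_{c'}Q_{cc'}^2$. Lemma B.4(c), applied to $c$ and its neighbors, gives $S_c\le1+o(1)$. Apply Lemma B.4(d) to the eigenvalues below $t'$. By (7),
$$D-o(C)\le\langle\Pi',Q\rangle\le\tfrac12\sum_c\sqrt{S_c}\le C/2+o(C).$$

If $D\ge C/2-o(C)$, then all but $o(C)$ classes have $S_c=1-o(1)$ uniformly. Call these classes *full*. Take an edge $cc'$ of weight $q$ between full classes, and let $T$ be the union of their neighborhoods. Since $Q$ has nonnegative entries,
$$1+o(1)\ge\|Q_T^2e_c\|^2\ge S_c^2+q^2(S_{c'}-q^2).$$
So $q^2(1-q^2)\le o(1)$, which means that $q=o(1)$ or $q=1-o(1)$.

Edges of the first kind contribute $o(1)\sum Q_{cc'}=o(C)$ to $\sum_cS_c$. Edges touching a class that is not full also contribute $o(C)$. As $\sum_cS_c=C-o(C)$, there are $C/2-o(C)$ edges of weight $1-o(1)$. The bound $S_c\le1+o(1)$ makes these edges disjoint, and makes all other entries in their rows $o(1)$. Keep their endpoints and apply Lemma B.4(a). ∎

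### B.5 Proof of Theorem 2.2

**The comparison code.** Let $j=\lfloor\min\{J,C/2-1\}\rfloor$. Place $j$ pairs of classes at $\pm\sqrt t\,e_1,\dots,\pm\sqrt t\,e_j$. Place the other $k=C-2j\ge2$ classes at a centered regular simplex of squared radius $t$, in $k-1$ further coordinates. This code has width $C-1-j$. By (3), its value $K_0$ of $K$ satisfies
$$CK_0\le2j\,\phi(-t)+k(k-1)\,\phi\left(-\tfrac t{k-1}\right)\le2jt+t^2.$$

Put $\theta=\min\{G,2\}$ and $\ell=\log(tC/(2\theta))=(1+o(1))t$. Then $G-K_0\ge\theta-t^2/C$. Since $d\log n=o(n)$, Theorem 2.1 gives, with probability tending to one,
$$I\le(C-J)\ell+o(C).\tag{9}$$
It suffices to prove the conclusions for every sequence of near-optimal classifiers that satisfies (9) and has all $\Xi_k>0$. We may pass to subsequences.

**The converse.** Put $y=\Xi/2\le G$. Then $\Phi\ge1+\ell-\log(y/\theta)-o(1)$. Substituting $I=\Phi\rho-C+\mathcal E$ into (9) gives
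$$\mathcal E+(J-D)\ell-D-\rho\log(y/\theta)\le o(C).\tag{10}$$
We claim that
$$D=J+o(\Lambda),\qquad \mathcal E=o(t\Lambda).\tag{11}$$

*Case 1: $G$ is bounded.* By Lemma B.2, $u:=2tD/C\le K+o(1)$. In particular, $D=O(C/t)$ and $\rho/C\to1$. Also, $2tJ/C=G-\theta$. Inequality (10) shows that $y$ is bounded away from zero. Dividing it by $C$ and rearranging gives
$$\frac{\mathcal E}C+\frac{K-u}2+\frac{G-y-K}2+\left[\frac{y-\theta}2-\log\frac y\theta\right]\le o(1).$$
The function $y/2-\log y$ has its unique minimum on $(0,G]$ at $\theta$. Each of the four terms is therefore at least $-o(1)$, so each is $o(1)$. It follows that
$$y=\theta+o(1),\qquad K=G-\theta+o(1),\qquad u=G-\theta+o(1).$$
This proves (11) and item 3.

*Case 2: $G\to\infty$ and $G\le t$.* Since $\log(y/\theta)\le\log G=o(G)$, inequality (10) gives
$$\mathcal E+(J-D)\ell\le o(t\Lambda).\tag{12}$$
Here $J=\Lambda/2-o(\Lambda)$, and Lemma B.2 gives $D\le\Lambda/2+o(\Lambda)$. Together with $\mathcal E\ge0$, this proves (11).

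*Case 3: $G>t$.* Inequality (12) still holds. Now $J=C/2-o(C)$, and Lemma B.5(b) gives $D\le J+o(\Lambda)$. Again (11) follows.

**Pruning.** By (11) and Lemma B.3, there are $C-J+o(\Lambda)$ neurons with $\beta_k\ge1$, and all of them are live. The others satisfy $\sum g_k\le o(\Lambda)+\Xi=o(\Lambda)$, so only $o(\Lambda)$ of them are live. This proves item 1.

**Pairing.** In Cases 1 and 2, $K\le2tJ/C+o(G)$, and Lemma B.3 gives $\#\{i:\mu_i<1\}=J+o(\Lambda)$. Item 2 follows from Lemma B.5(a). In Case 3 it follows from Lemma B.5(b). ∎

### B.6 Proof of Proposition 2.1

Lemmas B.1 and B.4 apply unchanged to the centered model. Its measure is Lebesgue measure in $(A,B,\xi)$. The pair $(A,B)$ has at most $2dC$ coordinates, and lies in a ball of radius $C^{O(1)}$ on the near-optimal set. The array $\xi$ ranges over a Euclidean space of dimension $d(n-C)$, with squared norm $\Xi$.

Fix $\vartheta\in(0,\frac13)$. Let $A=B$ be the simplex code, and draw $\xi$ uniformly from the ball $\Xi/2\le(1-2\vartheta)G$. Conditionally on $\Xi$, inequality (2) gives $\mathbb Ee^{\langle a_{c'},\xi_{c,i}\rangle}\le e^{\Xi t/(2dC)}$. Hence $\mathbb EV\le Gt/(\tau d)=o(G)$, and $V\le\vartheta G$ on at least half of this ball.

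For such $\xi$, the classifier stays near-optimal when $(A,B)$ moves within a ball of radius $C^{-O(1)}$. Comparing volumes, the probability that $\Xi/2\le(1-3\vartheta)G$ is at most
$$2\,C^{O(dC)}\left(\frac{1-3\vartheta}{1-2\vartheta}\right)^{d(n-C)/2}.$$
This tends to zero, because $d\ge C$ and $d\log n=o(n)$ imply $N/\log C\to\infty$.

Since $\vartheta$ was arbitrary, $\Xi/2=(1-o(1))G$ and $K=o(G)$ with probability tending to one. The first relation says that $\frac\lambda2\Omega=(1-o(1))\epsilon$. By Lemma B.4(b), the second gives $\sum Q_{cc'}=o(\Lambda)$. After discarding $o(\Lambda)$ classes, all row sums of $Q$ are $o(1)$. Lemma B.4(a) then gives item 2 with $J=0$. ∎
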